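# Sharp complexity of a three-term conjugate gradient method on functions with smooth convex level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.**We determine the worst-case complexity of the three-term conjugate gradient method of Lotfi and Hosseini, with no restart or truncation added. Its parameter compares normalized gradients, and we show that this comparison is controlled by the geometry of the level sets. Let $f$ be quasiconvex, and suppose that at every point the sublevel set contains a tangent ball of radius $\|\nabla f\|/L$. The gradient need not be Lipschitz continuous. With any Wolfe line search and Dai–Liao parameter $t\le L$, the method finds a gradient of norm below $\varepsilon$ in $O(L\Delta/\varepsilon^2+\ln(\|\nabla f(x_0)\|/\varepsilon))$ iterations, where $\Delta$ is the initial gap. For convex functions with $L$-Lipschitz gradient and a bounded level set the error is $O(1/k)$, and under strong convexity with condition number $\kappa$ the complexity is $O(\kappa\ln(1/\varepsilon))$. An example in three variables shows that these orders are exact. The two convex bounds extend to methods of Polak–Ribière–Polyak type that satisfy sufficient descent. For the classical Polak–Ribière–Polyak method with exact line search, this improves the known order $\kappa^2$ to $\kappa$. When the tangent balls have a fixed radius, the gradient has a sufficiently large given bound and $t$ is small, the iteration count is within a logarithmic factor of a dimension-free lower bound for all deterministic first-order methods. Examples show that neither the normalization nor the tangent balls can be dropped.

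2020 *Mathematics Subject Classification.* 90C30, 90C26, 90C60.

*Keywords.* Three-term conjugate gradient method; Wolfe line search; Quasiconvex function; Iteration complexity; Lower bound

## 1. Introduction

The problem studied in this paper is

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is bounded below and, unless stated otherwise, continuously differentiable with gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f_k-\inf f$. A conjugate gradient (CG) method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

The step length $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{4}$$

with $0<\delta<\frac12$ and $\delta<\sigma<1$. The strong Wolfe conditions replace (4) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

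The choices of $\beta_k$ preferred in practice descend from those of Hestenes and Stiefel (HS) [2] and of Polak, Ribière and Polyak (PRP) [3, 4]. They include the parameters of Liu and Storey (LS) [5], Dai and Liao (DL) [6], and Hager and Zhang (HZ) [7]. Wei, Yao and Liu [8] modified PRP by rescaling the old gradient to the length of the new one. Cheng et al. [9] combined this normalization with the DL term, under the restriction $\sigma<\frac12$. Lotfi and Hosseini [1] removed that restriction by using a three-term direction. They proved global convergence when the gradient is Lipschitz continuous and the level set is bounded, and r-linear convergence for uniformly convex functions. They proposed nonsmooth problems as future work.

The rates known for these methods are poor. Let $\kappa$ be the condition number. For $t\le L$, the proof in [1] gives $O(\kappa^4\ln(1/\varepsilon))$ iterations. Even for PRP with exact line search, the best bound known to us is $O(\kappa^2\ln(1/\varepsilon))$, obtained by Das Gupta, Freund, Sun and Taylor [10] as an improvement of Polyak's estimate [4]. Steepest descent needs only $O(\kappa\ln(1/\varepsilon))$ iterations. Better complexity bounds have been obtained by changing the method, through restarts [11] or by switching to accelerated gradient steps [12]. Convergence of a modified CG method without a Lipschitz gradient is proved in [13]. For quasiconvex functions, complexity bounds are available for the normalized gradient method [14].

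We analyze the method of [1] as it stands. The results are as follows.

* On quasiconvex functions whose sublevel sets contain tangent balls of radius $\|g\|/L$, it has the complexity of steepest descent under every Wolfe line search, provided $t\le L$ (Theorems 3.3 and 4.1). No modulus of continuity of $g$ enters the bounds.
* On convex functions with Lipschitz gradient, the same orders hold for the PRP, HS, LS, DL and HZ parameters whenever the directions satisfy sufficient descent (Theorem 4.2). For strongly convex functions, PRP with exact line search satisfies $\Delta_k\le(1-1/\kappa)^k\Delta_0$ (Theorem 4.3).
* These orders are exact for the method of [1] and for PRP, already in $\mathbb R^3$ (Theorem 5.2). On a class with tangent balls of fixed radius, and for small $t$, no deterministic first-order method improves on the iteration count of [1] by more than a logarithmic factor (Theorems 3.4 and 5.1).
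* The quasiconvex bound is false for the unnormalized PRP parameter (Theorem 5.3). Without tangent balls, the method of [1] fails on a norm in $\mathbb R^3$, from an open set of starting points and under every strong Wolfe line search with given constants (Theorem 5.4).

Section 2 recalls the method. Section 3 proves the complexity bounds, and Section 4 derives convergence rates. Section 5 contains the lower bounds and counterexamples.

## 2. Motivation and algorithm

The method of [1] uses the parameter of [9],

$$\beta_{k+1}=\frac{g_{k+1}^T\left(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\right)}{-g_k^Td_k}-t\,\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad t\ge0, \tag{5}$$

in the direction

$$d_{k+1}=-g_{k+1}+\beta_{k+1}\left(d_k-\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\,g_{k+1}\right). \tag{6}$$

Directions of this form go back to [15, 16, 17].

**Algorithm 2.1** (Lotfi and Hosseini [1]).

*Step 0: Choose $x_0$, $\varepsilon>0$, $t\ge0$ and the constants $\delta,\sigma$. Put $d_0=-g_0$ and $k=0$.*

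*Step 1: If $\|g_k\|<\varepsilon$, stop.*

*Step 2: Find $\alpha_k$ satisfying (3) and (4), and put $x_{k+1}=x_k+\alpha_kd_k$.*

*Step 3: If $g_{k+1}\ne0$, form $d_{k+1}$ from (5) and (6). Increase $k$ by one and return to Step 1.*

In [1] the strong Wolfe conditions are imposed. Our upper bounds need only (3) and (4), while the CG steps in our examples satisfy the strong conditions. The stopping test is ignored when rates are discussed.

We use the notation

$$G_k=\|g_k\|,\qquad u_k=\frac{g_k}{G_k},\qquad r_k=\frac{G_{k+1}}{G_k},\qquad b_k=1-u_k^Tu_{k+1},\qquad S_k=\frac{\|d_k\|}{G_k}.$$

The bracket in (6) is the projection of $d_k$ orthogonal to $g_{k+1}$. Hence

$$g_k^Td_k=-G_k^2,\qquad 1\le S_{k+1}^2\le1+\frac{\beta_{k+1}^2}{r_k^2}S_k^2. \tag{7}$$

For any descent direction, (4) implies

$$d_k^Ty_k\ge(1-\sigma)|g_k^Td_k|,\qquad |g_{k+1}^Td_k|\le\frac{d_k^Ty_k}{1-\sigma}. \tag{8}$$

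The first term of (5) equals $r_k^2b_k$, so

$$\left|\beta_{k+1}-r_k^2b_k\right|\le\frac{t\alpha_k}{1-\sigma}. \tag{9}$$

Powell [18] observed that PRP restarts itself after a poor step, and Gilbert and Nocedal [19] formalized this as Property (\*): a short step produces a small parameter. That property measures the *length* of the step, which says little about progress when $d_k$ is almost tangent to a level set.

The normalization in (5) allows a stronger statement. The number $b_k$ is the height of a cap of the unit sphere, and on a convex level set it is bounded by the *depth* of the step below the tangent plane. Thus a small decrease of $f$ already forces a small parameter. We exploit this over the whole run, whereas [1] bounds each step length separately.

## 3. Convergence Analysis

Let $\mathcal L(x)=\{z:f(z)\le f(x)\}$. If $g(x)\ne0$, we say that $f$ has an *inner ball of radius $\varrho$ at $x$* when $\mathcal L(x)$ contains the closed ball with centre $x-\varrho\,g(x)/\|g(x)\|$ and radius $\varrho$.

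**Assumption 3.1.** The function $f$ is quasiconvex, that is, every set $\mathcal L(x)$ is convex.

**Assumption 3.2.** There is $L>0$ such that $f$ has an inner ball of radius $\|g(x)\|/L$ at every $x\in\mathcal L(x_0)$ with $g(x)\neq0$.

**Remark 3.1.** Assumption 3.2 holds if $g$ is $L$-Lipschitz on $\mathbb R^n$, because then

$$f(z)\le f(x)+\frac L2\left(\Big\|z-x+\frac{g(x)}L\Big\|^2-\frac{\|g(x)\|^2}{L^2}\right).$$

The assumption is much weaker than Lipschitz continuity. Suppose that $h$ satisfies both assumptions with constant $L$, and that $\phi$ is increasing and $K$-Lipschitz. Then $\phi\circ h$ satisfies them with constant $KL$, however rapidly $\phi'$ oscillates.

The proofs in this section use differentiability only at the iterates. They therefore apply also to nonsmooth functions such as $\max\{h,100h-99\}$, for every run whose iterates are points of differentiability.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $f$ have an inner ball of radius $\varrho$ at $x_{k+1}$. Then*

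$$\varrho\,b_k\le\alpha_kG_k. \tag{10}$$

*Proof.* The point $z=x_{k+1}-\varrho u_{k+1}+\varrho u_k$ lies in the inner ball, so $z\in\mathcal L(x_{k+1})\subset\mathcal L(x_k)$. By convexity of $\mathcal L(x_k)$, we have $f\le f_k$ on the segment from $x_k$ to $z$. Hence, by (7),

$$0\ge u_k^T(z-x_k)=-\alpha_kG_k+\varrho b_k.\qquad\square$$

Condition (4) can be met either because the gradient turns or because its norm drops. The next lemma separates the two cases. From now on,

$$\theta=\frac{1+\sigma}2,\qquad B=\frac2{1-\sigma},\qquad C_\sigma=\frac8{(1-\sigma)^2}.$$

Note that $\ln(1/\theta)\ge1/B$.

**Lemma 3.2.** *At every iteration of Algorithm 2.1 with $g_{k+1}\neq0$, either $r_k\le\theta$ or $C_\sigma b_kS_k^2\ge1$.*

*Proof.* Suppose $r_k>\theta$. By (4) and (7),

$$(u_{k+1}-u_k)^Td_k\ge G_k\Big(1-\frac\sigma{r_k}\Big)\ge\frac{1-\sigma}2\,G_k.$$

The left side is at most $\|u_{k+1}-u_k\|\,\|d_k\|=\sqrt{2b_k}\,S_kG_k$. $\square$

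We now state the main estimate. Put

$$\Lambda=L+\frac t{1-\sigma},\qquad A=\frac{32\Lambda}{\delta(1-\sigma)^3}.$$

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let $x_0,\dots,x_N$ be generated by Algorithm 2.1. If $\varepsilon_0\ge\dots\ge\varepsilon_N>0$ and $G_k\ge\varepsilon_k$ for all $k\le N$, then*

$$N\le A\sum_{k=0}^{N-1}\frac{f_k-f_{k+1}}{\varepsilon_k^2}+B\ln\frac{G_0\varepsilon_0}{\varepsilon_N^2}. \tag{11}$$

*In particular, if $G_k\ge\varepsilon$ for all $k\le N$, then*

$$N\le\frac{A\Delta_0}{\varepsilon^2}+B\ln\frac{G_0}\varepsilon. \tag{12}$$

*Proof.* Define

$$H_k=\frac{G_k}{\varepsilon_k}\ge1,\qquad \omega_k=\frac{\varepsilon_k}{\varepsilon_{k+1}}\ge1,\qquad q_k=\Lambda\alpha_kH_k^2.$$

By (3) and (7),

$$q_k\le\frac\Lambda\delta\cdot\frac{f_k-f_{k+1}}{\varepsilon_k^2}. \tag{13}$$

Lemma 3.1 with $\varrho=G_{k+1}/L$ gives $r_kb_k\le L\alpha_k$. Also $1/r_k\le G_k/\varepsilon_{k+1}=\omega_kH_k$. Hence (9) yields

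$$\frac{|\beta_{k+1}|}{r_k}\le L\alpha_k+\frac{t\alpha_k\omega_kH_k}{1-\sigma}\le\omega_kq_k,$$

and (7) gives

$$S_{k+1}^2-1\le\omega_k^2q_k^2S_k^2. \tag{14}$$

By Lemma 3.2, either $r_k\le\theta$ or $r_k\le C_\sigma r_kb_kS_k^2\le C_\sigma L\alpha_kS_k^2$. Since $H_{k+1}=\omega_kr_kH_k$ and $L\alpha_kH_k\le q_k$, in both cases

$$H_{k+1}\le\omega_k\left(\theta H_k+C_\sigma q_kS_k^2\right). \tag{15}$$

Consider the potential

$$P_k=S_k^2-1+H_k\ge\max\{S_k^2,H_k\}\ge1.$$

Adding (14) and (15), and using $\theta\ge\frac12$ and $C_\sigma\ge1$, we obtain

$$P_{k+1}\le\omega_k^2\left(\theta+C_\sigma q_k+q_k^2\right)P_k\le\omega_k^2\,\theta\,e^{2C_\sigma q_k}P_k.$$

We multiply these inequalities for $k<N$. As $P_0=G_0/\varepsilon_0$ and $P_N\ge1$,

$$N\ln\frac1\theta\le2C_\sigma\sum_{k<N}q_k+\ln\frac{G_0\varepsilon_0}{\varepsilon_N^2}.$$

Now (11) follows from (13), because $2BC_\sigma\Lambda/\delta=A$. The choice $\varepsilon_k=\varepsilon$ gives (12). $\square$

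Assumption 3.2 asks for larger balls where the gradient is larger. If only a fixed radius is available, the loss is logarithmic. Let $\mathcal Q(\Delta,\Gamma,\varrho,\varepsilon)$, where $\Gamma\ge\varepsilon$, be the class of continuously differentiable quasiconvex functions, in any dimension, such that

* $f(x_0)-\inf f\le\Delta$ and $\|g\|\le\Gamma$ on $\mathcal L(x_0)$;
* $f$ has an inner ball of radius $\varrho$ at every $x\in\mathcal L(x_0)$ with $\|g(x)\|\ge\varepsilon$.

**Theorem 3.4.** *There is a constant $C$, depending only on $\delta$ and $\sigma$, with the following property. If Algorithm 2.1 is applied to $f\in\mathcal Q(\Delta,\Gamma,\varrho,\varepsilon)$ and $G_k\ge\varepsilon$ for all $k\le N$, then*

$$N\le C\left(1+\frac\Delta{\varepsilon\varrho}+\frac{t\Delta}{\varepsilon^2}\right)\ln\frac{2\Gamma}\varepsilon. \tag{16}$$

*Proof.* Put $\Lambda'=\varepsilon/\varrho+t/(1-\sigma)$ and $q_k=\Lambda'\alpha_kG_k^2/\varepsilon^2$. By (3), the sum $Z=\sum_{k<N}q_k$ is at most $\Lambda'\Delta/(\delta\varepsilon^2)$. Lemma 3.1 and (9) give $b_k\le q_k$ and $|\beta_{k+1}|\le r_k^2q_k$. With $m_k=S_k/G_k\ge1/\Gamma$, it follows from (7) that

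$$S_{k+1}\le1+r_kq_kS_k,\qquad m_{k+1}\le\frac1\varepsilon+q_km_k. \tag{17}$$

Call step $k$ *small* if $q_k\le1/(5C_\sigma)$. At most $5C_\sigma Z$ steps are not small. The small steps therefore form at most $1+5C_\sigma Z$ maximal blocks of consecutive indices. Consider one block.

If $S_k\le2$ at a small step, then $r_k\le\theta$ by Lemma 3.2, and $S_{k+1}\le2$ by (17). The same is then true for the rest of the block. Since $\varepsilon\le G_k\le\Gamma$, this final part has at most $B\ln(\Gamma/\varepsilon)$ steps.

All earlier steps of the block, except possibly the last of them, have $S_{k+1}>2$. For these, (17) gives $S_{k+1}\le2r_kq_kS_k$, so $m_{k+1}\le m_k/2$. At most $\log_2(4\Gamma/\varepsilon)$ of these halving steps have $m_k<4/\varepsilon$.

It remains to count, over all blocks, the halving steps with $m_k\ge4/\varepsilon$. Let $\bar m_k=\max\{m_k,2/\varepsilon\}$. Each of these steps at least halves $\bar m_k$, while (17) gives $\bar m_{k+1}\le e^{q_k}\bar m_k$ at every step. Since $\bar m_N\ge\bar m_0=2/\varepsilon$, there are at most $Z/\ln2$ of them. Altogether,

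$$N\le5C_\sigma Z+\frac Z{\ln2}+(1+5C_\sigma Z)\left(1+\log_2\frac{4\Gamma}\varepsilon+B\ln\frac\Gamma\varepsilon\right),$$

which implies (16). $\square$

## 4. Convergence Rate Analysis

A $\mu$-strongly convex function satisfies the Polyak–Łojasiewicz inequality

$$\|g(x)\|^2\ge2\mu\left(f(x)-\inf f\right),\qquad x\in\mathcal L(x_0). \tag{18}$$

This inequality is all that we need for a linear rate. We write $\kappa=L/\mu$.

**Theorem 4.1.** *Let $\{x_k\}$ be generated by Algorithm 2.1.*

*(i) Under Assumptions 3.1 and 3.2 and inequality (18),*

$$\Delta_k\le\Delta_0\exp\left(-\frac{k-k_0}{B+A/(2\mu)}\right),\qquad k_0=\frac B2\ln\frac{G_0^2}{2\mu\Delta_0}.$$

*If $g$ is $L$-Lipschitz, then $k_0\le\frac B2\ln\kappa$.*

*(ii) Let $f$ be convex with $L$-Lipschitz gradient, and let every point of $\mathcal L(x_0)$ lie within distance $R$ of a minimizer. Then $\Delta_k\le2AR^2/k$ for $k\ge1$.*

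*Proof.* We may assume $\Delta_k>0$.

(i) Take $\varepsilon_j^2=2\mu\Delta_j$ in (11). Since $(\Delta_j-\Delta_{j+1})/\Delta_j\le\ln(\Delta_j/\Delta_{j+1})$, we get

$$k\le\Big(\frac A{2\mu}+B\Big)\ln\frac{\Delta_0}{\Delta_k}+k_0.$$

If $g$ is $L$-Lipschitz, then $G_0^2\le2L\Delta_0$, which bounds $k_0$.

(ii) By convexity we may take $\varepsilon_j=\Delta_j/R$. We have $(\Delta_j-\Delta_{j+1})/\Delta_j^2\le1/\Delta_{j+1}-1/\Delta_j$, and also $G_0\le LR$ and $\Delta_0\le LR^2$. Thus (11) gives

$$k\le\frac{AR^2}{\Delta_k}+2B\ln\frac{LR^2}{\Delta_k}\le\frac{(A+2BL)R^2}{\Delta_k}\le\frac{2AR^2}{\Delta_k}.\qquad\square$$

For $t\le L$, part (i) replaces the order $\kappa^4$ that follows from [1] by $\kappa$, for every $\sigma<1$.

When $f$ is convex with $L$-Lipschitz gradient, the normalization is not needed. In that case [20, Theorem 2.1.5]

$$f(z)\ge f(x)+g(x)^T(z-x)+\frac1{2L}\|g(z)-g(x)\|^2\qquad\text{for all }x,z, \tag{19}$$

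and this inequality takes the place of Lemma 3.1. Put $Y_k=\|y_k\|/G_k$.

**Theorem 4.2.** *Let $f$ be convex with $L$-Lipschitz gradient. Consider a method with directions (2) or (6) and Wolfe steps, for which*

$$g_k^Td_k\le-cG_k^2,\qquad|\beta_{k+1}|\le K\left(r_kY_k+Y_k^2+t\alpha_k\right) \tag{20}$$

*with constants $c\in(0,1]$ and $K>0$. Then, for $\varepsilon_k$ as in Theorem 3.3,*

$$N\le C(L+t)\sum_{k=0}^{N-1}\frac{f_k-f_{k+1}}{\varepsilon_k^2}+\ln\frac{\varepsilon_0}{c\,\varepsilon_N},$$

*where $C$ depends only on $c,K,\delta,\sigma$. Consequently $\Delta_k=O((L+t)R^2/k)$ with $R$ as in Theorem 4.1. Under (18), $O(1+\frac{L+t}\mu\ln\frac1\varepsilon)$ iterations reduce the gap by a factor $\varepsilon$.*

*Proof.* Let $q_k=(L+t)|g_k^Ts_k|/\varepsilon_k^2$ and $\omega_k=\varepsilon_k/\varepsilon_{k+1}$. Since $f_{k+1}\le f_k$, inequality (19) gives $\|y_k\|^2\le2L|g_k^Ts_k|$. Hence

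$$Y_k^2\le2q_k,\qquad\frac{Y_k^2}{r_k}\le2\omega_kq_k,\qquad\frac{t\alpha_k}{r_k}\le\frac{\omega_kq_k}c.$$

By (8) and (20), $Y_kS_k\ge c(1-\sigma)$. Therefore

$$S_{k+1}\le1+\frac{|\beta_{k+1}|}{r_k}S_k\le C_1\omega_k\left(\sqrt{q_k}+q_k\right)S_k\le\omega_k\,e^{-1+C_2q_k}S_k,$$

where $C_1$ and $C_2$ depend only on $c,K,\sigma$. Multiply over $k<N$, and use $S_0=1$, $S_N\ge c$ and (3). The two rates follow as in Theorem 4.1. $\square$

The classical parameters are

$$\beta^{PRP}_{k+1}=\frac{g_{k+1}^Ty_k}{G_k^2},\qquad\beta^{LS}_{k+1}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k},\qquad\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},$$

$$\beta^{DL}_{k+1}=\beta^{HS}_{k+1}-t\,\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad\beta^{HZ}_{k+1}=\beta^{HS}_{k+1}-2\,\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}.$$

By (8), each of them satisfies the second condition in (20) whenever the first holds. So do their truncations towards zero. The first condition holds for every parameter in (6), and for HZ in (2) by [7].

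For exact line searches the constant can be made explicit.

**Theorem 4.3.** *Let $f$ be convex with $L$-Lipschitz gradient and satisfy (18). Then the PRP method (2) with exact line search satisfies $\Delta_k\le(1-1/\kappa)^k\Delta_0$.*

*Proof.* Assume $k\ge1$ and $\Delta_k>0$, and let $j<k$. The vectors $u_{j+1}$ and $d_j/\|d_j\|$ are orthonormal. The components of $y_j/G_j$ along them are $\beta_{j+1}/r_j$ and $1/S_j$. Hence

$$Y_j^2\ge\frac{\beta_{j+1}^2}{r_j^2}+\frac1{S_j^2}=\frac{S_{j+1}^2}{S_j^2}.$$

So $\prod_{j<k}Y_j^2\ge S_k^2\ge1$, and the arithmetic mean of the numbers $Y_j^2$ is at least one.

By (19) at $x=x_{j+1}$ and by (18), $\Delta_j-\Delta_{j+1}\ge\|y_j\|^2/(2L)\ge Y_j^2\Delta_j/\kappa$. The inequality of arithmetic and geometric means now gives

$$\frac{\Delta_k}{\Delta_0}\le\prod_{j<k}\Big(1-\frac{Y_j^2}\kappa\Big)\le\Big(1-\frac1\kappa\Big)^k.\qquad\square$$

## 5. Worst-Case Examples

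We first compare Theorem 3.4 with all deterministic methods that query $f$ and $g$. The proof uses a resisting oracle in the manner of Nemirovski and Yudin [21].

**Theorem 5.1.** *Let $\Gamma\ge2\Delta/\varrho$. For every deterministic first-order method there is $f\in\mathcal Q(\Delta,\Gamma,\varrho,\varepsilon)$ on which the method makes at least $\Delta/(6\varepsilon\varrho)-2$ queries before it finds a gradient of norm at most $\varepsilon$.*

Thus, for $t\le\varepsilon/\varrho$, the iteration bound (16) exceeds this lower bound only by a factor of order $\ln(2\Gamma/\varepsilon)$.

*Proof.* Let $n=\lfloor\Delta/(3\varepsilon\varrho)\rfloor$. We may assume $n\ge3$ and that the starting point is $0$. For $z\in\mathbb R^n$, define $\tau(z)$ by

$$\|\xi\|=1,\qquad\text{where }\ \xi_i=\big(\operatorname{arsinh}(\tau-i)-z_i\big)_+,\quad i=1,\dots,n.$$

The function $\|\xi\|^2$ is $C^1$ and increases from $0$ to $\infty$ with $\tau$. Its derivative in $\tau$ is positive wherever the function is positive. So $\tau(z)$ is unique and $C^1$, with

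$$\nabla\tau=\frac{\xi}{\sum_i\xi_i\left(1+(\tau-i)^2\right)^{-1/2}}.$$

Since $\sum_i(1+(\tau-i)^2)^{-1}\le1+\pi$, we have $\|\nabla\tau\|>\frac13$. Since $\sum_i\xi_i\ge1$, we have $\|\nabla\tau\|\le2n$ when $1\le\tau\le n+1$.

The set $\{\tau\ge s\}$ consists of the points within distance one of the orthant $\{z:z_i\ge\operatorname{arsinh}(s-i)\text{ for all }i\}$. It is therefore convex, and for $s=\tau(z)$ it contains the unit ball centred at $z+\xi$.

Let $\chi$ be a $C^1$ function with $0\le\chi'\le1$, equal to $s$ for $s\le n$ and constant for $s\ge n+1$. Put $F=-\chi\circ\tau$. As $\tau(0)>1$, we have $F(0)-\inf F\le n$. Consequently, for any orthonormal $e_1,\dots,e_n\in\mathbb R^{2n}$, the function

$$f(x)=3\varepsilon\varrho\,F\left(e_1^Tx/\varrho,\dots,e_n^Tx/\varrho\right)$$

belongs to $\mathcal Q(\Delta,\Gamma,\varrho,\varepsilon)$.

Suppose that $z_i=0$ for all $i>j$, where $j\le n-3$. Then $\xi_{j+1}\le1$ gives $\tau(z)\le j+1+\sinh1<j+3$. Hence $\|\nabla F(z)\|>\frac13$, and $\nabla F(z)$ is supported on the first $j+2$ coordinates.

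Number the queries from $0$. After query $k$, with $2k\le n-3$, choose $e_{2k+1}$ and $e_{2k+2}$ orthogonal to all queries made so far and to the earlier $e_i$. At the end, choose the remaining $e_i$ in the same way. Query $k$ then has zero coordinates beyond the first $2k$. Its answer depends only on vectors already chosen, and its gradient has norm greater than $\varepsilon$. This accounts for at least $(n-2)/2$ queries. $\square$

On convex functions faster methods exist [20], but Algorithm 2.1 and PRP are not among them. Our example is a spiral built on roots of unity. Related cycles and spirals have been used for the heavy-ball method with fixed coefficients [22, 23]. Here the orbit must also reproduce the CG parameter, the exact steps and the initial direction.

**Theorem 5.2.** *For every $\delta\in(0,\frac12)$ there are constants $\kappa_0>c_1>0$ with the following property. Whenever $\kappa=L/\mu\ge\kappa_0$, there are a $\mu$-strongly convex function on $\mathbb R^3$ with $L$-Lipschitz gradient and a starting point for which Algorithm 2.1 with exact line search, for any $t$, satisfies (3) at every step and*

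$$\Delta_k\ge\tfrac12\left(1-c_1/\kappa\right)^{2k}\Delta_0,\qquad k\ge0.$$

*The same statement holds for the PRP method.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a large integer $j$, put

$$m=4j+1,\qquad\zeta=e^{2\pi ij/m},\qquad c=\operatorname{Re}\zeta=\sin\frac\pi{2m},\qquad\gamma_*=\frac1{1+2c}.$$

We shall first fix $j$, and then take $\gamma\in(c,\gamma_*)$ close to $\gamma_*$.

*The orbit.* Define $a,a'>0$ by

$$a^2=\frac{1-2\gamma c+\gamma^2}{(1+\gamma)(1-c)},\qquad a'^2=\frac{(\gamma-c)(1-\gamma)}{(1+\gamma)(1-c)}.$$

Then $a^2+a'^2=1$. The number $b=a^2(1-c)$ satisfies $b-\gamma=(1-\gamma/\gamma_*)/(1+\gamma)$. Put $r=\gamma/b$ for Algorithm 2.1, and $r=1+\gamma-b$ for PRP. In both cases $r<1$, and $r\to1$ as $\gamma\to\gamma_*$.

Let $Q(w,v)=(r\zeta w,rv)$ and

$$\bar g=(a,a'),\qquad\bar d=(p,-h),\qquad p=\frac{-a}{1-\gamma\bar\zeta},\qquad h=\frac{a'}{1-\gamma}.$$

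Direct substitution gives

$$a\operatorname{Re}(\bar\zeta p)=a'h=\frac{\gamma-c}{(1+\gamma)(1-c)},\qquad Q\bar d=-Q\bar g+r\gamma\bar d. \tag{21}$$

It follows that

$$(Q\bar g)^T\bar d=0,\qquad\bar g^T\bar d=-1,\qquad\|\bar d\|^2=\frac1{1-\gamma^2},\qquad\bar g^TQ\bar g=r(1-b). \tag{22}$$

For the gradients $Q^k\bar g$ and directions $Q^k\bar d$, the parameter (5) equals $r^2b$ and the PRP parameter equals $r(r-1+b)$. With the corresponding choice of $r$, each equals $r\gamma$. Thus these sequences obey the recurrence of the method.

Put

$$x_k=Q^k\Big(z,\frac h{1-r}\Big),\qquad z=\frac p{r\zeta-1}.$$

Then $x_{k+1}-x_k=Q^k\bar d$. At $\gamma=\gamma_*$ we have $1-\gamma\bar\zeta=\gamma(1+\zeta)$, so $z=a/(\gamma(1-\zeta^2))$. The argument of this number is $\pi/(2m)$.

*The function.* Choose $\eta>0$ so small that, for all $\gamma$ near $\gamma_*$, the angle between $\xi=a-\eta z$ and $z'=z-\eta\xi$ is less than $\pi/m$. The powers of $\zeta$ are all the $m$-th roots of unity. Define

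$$M(w)=\max_{0\le l<m}\operatorname{Re}\big(\overline{\zeta^l\xi}\,w\big)\ge0,\qquad\psi_0(w)=\frac{M(w)^2}{2M(z')}.$$

At $z'$ only $l=0$ attains the maximum, so $\nabla\psi_0(z')=\xi$. Let

$$\psi(w)=\frac\eta2|w|^2+\min_{w'}\Big\{\psi_0(w')+\frac{|w-w'|^2}{2\eta}\Big\}.$$

The second term is the Moreau envelope of the convex function $\psi_0$. By [24], it is convex, its gradient is $1/\eta$-Lipschitz, and this gradient equals $\xi$ at $z'+\eta\xi=z$. Hence $\nabla\psi(z)=a$. Moreover, $\psi$ is positively homogeneous of degree two and invariant under multiplication by $\zeta$.

With $\mu_0=(1-r)(1-\gamma)$, the function $F(w,v)=\psi(w)+\frac{\mu_0}2v^2$ therefore satisfies

$$\nabla F(x_k)=Q^k\bar g,\qquad F(x_k)=r^{2k}F(x_0).$$

As $\gamma\to\gamma_*$, we have $F(x_0)\to\infty$ and $(1-r^2)F(x_0)-a'h\to0$.

*The first direction.* We modify $F$ so that the steepest descent direction at $x_0$ is parallel to $\bar d$. Put

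$$\lambda=\frac{r(1-\gamma^2)}\gamma,\qquad\nu=(\nu_1,\nu_2)=-\lambda\bar d-\bar g.$$

At $\gamma=\gamma_*$, relations (21) and (22) give

$$\nu^T\bar d=-2c,\qquad\nu^TQ\bar d=0,\qquad\nu_2=a'/\gamma>0.$$

If we then let $j\to\infty$, we find $|\nu_1|\to1$ and $|z|\to\frac12$, while $a'h$ and $\nu_2h$ both tend to $\frac12$. For $k\ge3$ and $\gamma$ near $\gamma_*$,

$$\nu^T(x_k-x_0)\le2|\nu_1||z|-\nu_2h(1+r+r^2),$$

and the right side tends to $-\frac12$ under these two limits. We can therefore fix $j$ so that, for all $\gamma$ close enough to $\gamma_*$,

$$\nu^T(x_k-x_0)\le-c\quad(k\ge1),\qquad(1-r^2)F(x_0)\ge\delta\max\{1,r/\gamma\}. \tag{23}$$

Define

$$f(x)=F(x)+\frac1{2c}\big(\nu^T(x-x_0)+c\big)_+^2.$$

By (23), the added term and its gradient vanish at $x_k$ for $k\ge1$, and also at the limit point $0$. In particular $\min f=0$.

At the starting point, $g_0=-\lambda\bar d$. By (22), the exact step leads to $x_1$. Since $g_1\perp g_0$, both formulas give $\beta_1=G_1^2/G_0^2$, and $\beta_1d_0=r\gamma\bar d$. Hence $d_1=Q\bar d$, and the method follows the orbit $x_k$.

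We have $|g_0^Ts_0|=r/\gamma$, and $|g_k^Ts_k|=r^{2k}$ for $k\ge1$. So (3) follows from (23). Also $f_0=F(x_0)+c/2\le2F(x_0)$, which gives $f_k\ge\frac12r^{2k}f_0$.

*The constants.* For $\gamma$ near $\gamma_*$, the function $f$ is $\mu_0$-strongly convex, and its gradient has a Lipschitz constant $L_0$ independent of $\gamma$. The number $\mu_0$ takes every sufficiently small positive value. Choose $\mu_0=L_0/\kappa$ and multiply $f$ by $L/L_0$, which does not change the iterates. Finally, $1-r\le c_1/\kappa$ with $c_1=L_0/(1-\gamma_*)$. $\square$

Take $\kappa=2c_1N$ with $N$ large. Then for all $k\le N$ we have $\Delta_k\ge\Delta_0/8$ and $G_k^2\ge\mu\Delta_0/4$. The level set lies within distance $R=\sqrt{2\Delta_0/\mu}$ of the minimizer. Hence the orders $LR^2/k$ in Theorem 4.1(ii) and $L\Delta_0/\varepsilon^2$ in (12) are also attained.

The next example shows what the normalization in (5) achieves. With exact line searches the untruncated PRP, HS, LS, DL and HZ methods coincide, in either form (2) or (6). None of them satisfies a bound like (12).

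**Theorem 5.3.** *For every $\delta\in(0,\frac12)$ and every $N$, there is a $C^1$ function on $\mathbb R^2$ with the following properties. It satisfies Assumptions 3.1 and 3.2 with $L=200$, and $\Delta_0\le75$ and $G_0=\sqrt2$. The first $N$ steps of PRP with exact line search satisfy (3), and $G_k\ge0.4$ for all $k\le N$.*

*Proof.* Let $h(v,w)=\frac12(v^2+2w^2)$ and $x_0=(1,\frac12)$. Run PRP with exact line searches on $h$, but use the vectors $g_k=\lambda_k\nabla h(x_k)$, where $\lambda_k=1$ for even $k$ and $\lambda_k=100$ for odd $k$. Then $\nabla h(x_1)=(\frac13,-\frac13)$ and

$$S_{k+1}\ge\left|r_k-u_k^Tu_{k+1}\right|S_k.$$

In particular $S_1\ge100/3$.

The Hessian of $h$ has eigenvalues $1$ and $2$, so

$$\|\nabla h(x_{k+1})-\nabla h(x_k)\|\le\frac2{S_k}\|\nabla h(x_k)\|.$$

If $S_k\ge20$, this gives $u_k^Tu_{k+1}\ge0.99$, together with $r_k\le0.011$ for odd $k$ and $r_k\ge90$ for even $k$. By induction, for $k\ge1$ we have $S_{k+1}\ge0.97S_k$ when $k$ is odd and $S_{k+1}\ge89S_k$ when $k$ is even. Hence $\sum_{k\ge1}2/S_k<0.13$, and

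$$G_k\ge\|\nabla h(x_k)\|\ge0.87\,\frac{\sqrt2}3>0.4.$$

The values $h(x_k)$ decrease strictly. Choose a $C^1$ function $\phi$ with $\phi(0)=0$, $1\le\phi'\le100$ and $\phi'(h(x_k))=\lambda_k$ for $k\le N$. Since $200\delta<100$, we may also require the mean of $\phi'$ over $[h(x_{k+1}),h(x_k)]$ to be at least $200\delta$ for $k<N$.

Then $x_0,\dots,x_N$ are the PRP iterates for $f=\phi\circ h$, and

$$f_k-f_{k+1}\ge100\delta\,|\nabla h(x_k)^Ts_k|\ge\delta|g_k^Ts_k|.$$

The assumptions hold by Remark 3.1, and $f_0\le100\,h(x_0)=75$. $\square$

By Remark 3.1, Algorithm 2.1 tolerates jumps in the length of the gradient. It need not tolerate corners of the level sets. Asl and Overton [25] proved a failure of this type for the scaled memoryless BFGS method on a piecewise linear function that is unbounded below. Our example perturbs the planar Euclidean norm, on which Lewis and Overton [26] studied spiralling quasi-Newton iterates.

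**Theorem 5.4.** *Fix $\delta$, $\sigma$ and $t$. For sufficiently small $\eta>0$, consider the norm*

$$f(w,v)=\psi(w)+\eta|v|,\qquad\psi(w)=\sqrt{(w^{(1)})^2+(1+\eta)(w^{(2)})^2},$$

*on $\mathbb R^2\times\mathbb R$. Let $w_0^{(1)}w_0^{(2)}\ne0$, $\|w_0\|<\eta/(1+t)$ and $v_0>1$. Then a strong Wolfe step exists at every iteration of Algorithm 2.1. For every choice of such steps, $f$ is differentiable at all iterates, and the iterates converge to a point that is not a minimizer.*

*Proof.* All constants in $O(\eta)$ depend only on $\delta$ and $\sigma$. Write $x_k=(w_k,v_k)$, $d_k=(p_k,h_k)$, $\hat w=w/\|w\|$ and $E_k=\|d_k\|^2-\sigma^2$. Let $\wedge$ denote the determinant of two planar vectors.

At points with $w\ne0$ and $v>0$, we have $g=(\hat w,0)+O(\eta)$ and $\|g\|\ge1$. At such an iterate, $E_k\ge1-\sigma^2$. We show by induction that

$$w_k\wedge p_k\ne0,\qquad v_k>\tfrac12,\qquad\|d_k\|\le3,\qquad h_k^2\le\eta E_k. \tag{24}$$

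For $k=0$ this follows from $d_0=-g_0$. Suppose it holds up to $k$.

Every $\alpha$ satisfying (3) at iteration $k$ obeys

$$\psi(w_k+\alpha p_k)\le\psi(w_k)+\eta\alpha|h_k|-\delta\alpha\le\psi(w_k)-\frac{\delta\alpha}2.$$

Adding the same inequalities for the earlier steps gives

$$\alpha_0+\dots+\alpha_{k-1}+\alpha\le\frac{2\psi(w_0)}\delta=\frac{O(\eta)}{1+t}. \tag{25}$$

Thus $v_k+\alpha h_k>\frac12$, and $w_k+\alpha p_k\ne0$ by (24). So $f$ is differentiable along the whole interval of steps satisfying (3). By the mean value theorem, some step in this interval has slope $\delta g_k^Td_k$, and it is a strong Wolfe step.

Now take any strong Wolfe step, and write $\beta=\beta_{k+1}$. By (7), (9), (24) and (25),

$$\hat w_k^Tp_k=-1+O(\eta),\qquad|\hat w_{k+1}^Tp_k|\le\sigma+O(\eta),$$

$$\|p_k\|^2=\|d_k\|^2+O(\eta),\qquad\beta=1-\hat w_k^T\hat w_{k+1}+O(\eta).$$

Since $w_{k+1}\wedge p_k=w_k\wedge p_k$, the components of $\hat w_k$ and $\hat w_{k+1}$ orthogonal to $p_k$ have the same sign. By the first line above, the component of $\hat w_{k+1}$ is the larger in absolute value. Hence

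$$\hat w_k^T\hat w_{k+1}\ge1-\frac{2(\hat w_k^Tp_k)^2}{\|p_k\|^2}.$$

On the other hand, $(\hat w_{k+1}-\hat w_k)^Tp_k\ge1-\sigma-O(\eta)$ and $\|p_k\|\le3$. These two estimates give

$$\frac{(1-\sigma)^2}{18}-O(\eta)\le\beta\le\frac2{\|d_k\|^2}+O(\eta). \tag{26}$$

By (6), $d_{k+1}-\beta d_k$ is a bounded multiple of $g_{k+1}$. Therefore

$$\hat w_{k+1}\wedge p_{k+1}=\beta\,\hat w_{k+1}\wedge p_k+O(\eta),\qquad h_{k+1}=\beta h_k+O(\eta).$$

The first quantity is nonzero, by (26) and $(\hat w_{k+1}\wedge p_k)^2\ge1-\sigma^2-O(\eta)$.

Next,

$$\|d_{k+1}\|^2=G_{k+1}^2+\beta^2\left(\|d_k\|^2-(u_{k+1}^Td_k)^2\right).$$

With (26), this gives $\|d_{k+1}\|^2\le5+O(\eta)\le9$. It also gives $E_{k+1}\ge\beta^2E_k+(1-\sigma^2)/2$. Hence $\beta^2E_k\le\lambda^2E_{k+1}$, where $\lambda=\sqrt{1-(1-\sigma^2)/18}<1$. For small $\eta$ we conclude that

$$\frac{|h_{k+1}|}{\sqrt{E_{k+1}}}\le\lambda\sqrt\eta+O(\eta)\le\sqrt\eta.$$

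This completes the induction.

By (24) and (25), $\sum_k\|s_k\|<\infty$. The limit of the iterates has last coordinate at least $\frac12$, whereas the only minimizer of $f$ is the origin. $\square$

## 6. Conclusions

The normalized gradient difference in the method of Lotfi and Hosseini is bounded by the depth of a step below the tangent plane of a convex level set. For $t\le L$, this gives the complexity of steepest descent, under every Wolfe line search, on quasiconvex functions with inner balls of radius $\|g\|/L$. The untruncated PRP parameter has no such guarantee. On smooth convex functions both methods have exact worst-case order $1/k$, and under strong convexity exact order $\kappa\ln(1/\varepsilon)$.

For the nonsmooth problems proposed in [1], the shape of the level sets is decisive. Under Assumptions 3.1 and 3.2, jumps in the length of the gradient do not affect the iteration bound. A conical corner, by contrast, can defeat every strong Wolfe line search. We have not determined whether the logarithm in Theorem 3.4 is necessary.
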